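# Fully decentralized fair learning with stragglers: how large must the common model be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$ clients want nearly identical models that are $\varepsilon$-fair and within $\varepsilon$ of the best exactly fair ensemble of linear classifiers in $\mathbb R^d$. In each round, each client may miss $t$ messages, where $t$ is at most a small multiple of $\varepsilon K$. The clients may agree exactly on $C$ bits. Message size and local computation are unrestricted.

Take two equal groups, small $\varepsilon$, $d\gtrsim\log(1/\varepsilon)$ and a known feature set of size polynomial in $d/\varepsilon$. We prove that the smallest ensemble that deterministic protocols can guarantee has worst-case size $\tilde\Theta(1+2^{-C}\min\{t,d/\varepsilon^2\})$. The lower bound also applies to the number of parameters of any continuous model family, even when only 51% accuracy is required. The upper bound rests on a new continuous sketch of probability distributions.

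**Contents.** 1 Introduction. 2 Related work. 3 Background. 4 Colored gossip. 5 Theoretical analysis. 6 Limitations and extensions. 7 Conclusion. References. Appendix.

## 1 INTRODUCTION

Classifiers that make decisions about people are often required to treat sensitive groups alike. Their training data may be spread over many institutions with no central server. **Decentralized learning** handles this by gossip: each client repeatedly averages what it hears from others. Gossip tolerates late messages, but it only brings the clients close together and does not make them agree exactly.

This matters for **group fairness**. SearchFair [2] reaches a fair model by a dichotomy on the sign of the true disparity. Labiad's D-SearchFair [1] decentralizes it by estimating that sign through gossip. Section 7 of [1] records three difficulties. There is no accuracy guarantee. Only one constraint is supported. Finally, nearly equal estimates can have opposite signs, so the clients may take different branches unless they agree on when to stop.

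**Motivation** The third difficulty could be a defect of one algorithm or a feature of fair learning. We ask whether gossip alone can produce a common model that is fair and accurate, and how much exact agreement is needed otherwise. The answer depends on the size of the model. Gossip suffices for a large enough model, and each bit of exact agreement roughly halves the size required.

**Contributions** We consider $m$ fairness constraints, a known finite feature set, $t$ stragglers per client and round, and $C$ exact binary decisions. The stragglers are at most a small multiple of $\varepsilon K$ in number. Protocols are deterministic unless stated otherwise.

- **An algorithm** (Theorem 5.1). It outputs $\varepsilon$-fair, $\varepsilon$-optimal ensembles of $m+\lceil\min\{t+1,q_\varepsilon\}/2^C\rceil$ linear classifiers. For bounded constraint weights, $q_\varepsilon$ is $d/\varepsilon^2$ times a polylogarithm of the domain size. The cost of stragglers therefore stops growing, however many there are.
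- **A lower bound for every model family** (Theorem 5.4). For two groups, small $\varepsilon$ and $d\gtrsim\log(1/\varepsilon)$, there is a feature set on which a continuous family with $P$ parameters needs $2^C(P+1)\ge\tilde\Omega(\min\{t,d/\varepsilon^2\})$. This holds even if an exactly fair mixture of two linear classifiers is 99% accurate and only 51% is required. The algorithm is thus optimal up to logarithmic factors on feature sets of polynomial size.
- **An exact count** (Theorem 5.7). For demographic parity among $m+1$ equal groups on $m+t+2$ points of a line, with $\varepsilon\le 1/(100(m+t+1)^3)$, the optimal size is exactly $m+\lceil(t+1)/2^C\rceil$.
- **A continuous sketch** (Theorem 4.1). A distribution on a finite set $Z$ can be encoded continuously by $O(\gamma^{-2}\log|\mathcal G|\log^2|Z|)$ real numbers that determine, within $\gamma$, the means of all tests in a bounded family $\mathcal G$.

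We also show that private coins do not avoid the general lower bound in few rounds, if an adversary can tamper with the coins of $t$ clients (Proposition 5.8).

## 2 RELATED WORK

Randomized ensembles are a standard way to combine fairness with an accuracy guarantee [3], and $m+1$ members suffice centrally [4]. Lohaus et al. [2] show that the usual convex relaxations can return unfair models. Recent work treats private federated fair classification [5], worst-group risk over networks [6] and decentralized fairness auditing [7]. We know of no earlier result relating the size of a fair model to the agreement needed to learn it.

El-Mhamdi et al. [8] show that approximate agreement suffices for unconstrained collaborative learning, where the goal is a small gradient in expectation over a common seed. We use their round structure. In contrast, consensus is impossible with one asynchronous fault [9], and $t$ faults prevent narrowing $t+1$ values down to $t$ [10, 11, 12]. Our Lemma 5.2 is a geometric version of those arguments, extended to arbitrary exact decisions. Fraigniaud et al. [13] prove a logarithmic round bound in the presence of binary consensus, when proposals depend only on identities and round numbers. These results concern agreement on the clients' own values. They do not say how many independent choices a learning problem contains at accuracy $\varepsilon$, which is the quantity we determine.

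Borsuk–Ulam lower bounds on continuous encodings go back to [14] and also appear in replicable learning [15]. Counting branchings by topology is Smale's idea [16]. Cohen et al. [17] build continuous encodings in Hilbert space from the Johnson–Lindenstrauss and Kirszbraun theorems. Our norm is a maximum over tests, so we use their construction as one step of a recursion, together with maximum-entropy approximation and Maurey's sampling argument [18]. Our dichotomy on colors follows Krieg et al. [19].

Round lower bounds for randomized consensus against adaptive faults appear in [20]. Our treatment of coins uses Marton's coupling [21], in the online manner of [22].

## 3 BACKGROUND

Features lie in a finite set $\mathcal X\subset\mathbb R^d$, sensitive attributes in $\{0,\dots,m\}$ with $m\ge1$, and labels in $\{-1,1\}$. Let $\mathcal Z$ be the product of these three sets. We write $\Delta(Z)$ for the set of distributions on $Z$.

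The clients hold datasets of a common, arbitrary size. Their empirical distributions are $D_1,\dots,D_K$, with mean $\hat D$.

A *model* is a vector $p\in[0,1]^{\mathcal X}$, where $p(x)$ is the probability of predicting $1$. Let $H\subset\{0,1\}^{\mathcal X}$ be the set of linear classifiers with intercept. Sauer's lemma gives $\log|H|=O(d\log|\mathcal Z|)$. A *$k$-ensemble* is a convex combination of at most $k$ elements of $H$.

### 3.1 Fairness metrics

For a distribution $D$ of $(X,S,Y)$ and $l=1,\dots,m$, set

$$\mathrm{err}_D(p)=\mathbb E\big[p(X)\mathbb I_{Y=-1}+(1-p(X))\mathbb I_{Y=1}\big],\qquad f_{D,l}(p)=\mathbb E\big[\omega_l(S,Y)\,p(X)\big].$$

The weights $\omega_l$ are known to all clients, and $|\omega_l|\le A$ for some $A\ge1$.

**Example:** As in [1], suppose that the global group proportions are known. Demographic parity corresponds to $\omega_l=\mathbb I_{S=l}/\mathbb P(S=l)-\mathbb I_{S=0}/\mathbb P(S=0)$. Conditioning on $Y$ as well gives equality of opportunity and equalized odds.

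Let $\mathrm{OPT}_D$ be the least error of an ensemble, of any size, with all $f_{D,l}=0$. The zero classifier is feasible. A model $p$ is *$\varepsilon$-good for $D$* if

$$\mathrm{err}_D(p)\le \mathrm{OPT}_D+\varepsilon\qquad\text{and}\qquad\max_l|f_{D,l}(p)|\le\varepsilon .$$

### 3.2 Gossip with stragglers

A protocol runs for a fixed number $R$ of rounds. In each round, every client sends a message to all clients. Client $i$ hears from at least $K-t$ of them, itself included. An adversary chooses these sets, separately for each client and round.

At $C$ fixed moments, the protocol may take an *exact decision*. This evaluates an arbitrary Boolean function of all the clients' states and gives the result to everyone. Examples are the exact sign of the global disparity, a stop signal, or a call to binary consensus.

Let $k^*$ be the least $k$ with the following property. For every $\eta>0$, some deterministic protocol makes all clients output $k$-ensembles that are $\varepsilon$-good for $\hat D$ and pairwise within $\eta$, whatever the data and the adversary. Distances between outputs are measured in the sup norm.

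### 3.3 Classical results

We use four standard theorems.

- **Borsuk–Ulam.** A continuous map $\mathbb S^r\to\mathbb R^r$ takes the same value at two antipodal points.
- **KKM.** Suppose closed sets $F_0,\dots,F_t$ cover a $t$-simplex, and each $F_v$ misses the facet on which the $v$-th barycentric coordinate vanishes. Then they have a common point.
- **Johnson–Lindenstrauss.** Any $M\ge2$ points of a Euclidean space can be mapped to $\mathbb R^{O(\log M)}$ with all distances multiplied by factors in $[1/2,1]$.
- **Kirszbraun.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

## 4 COLORED GOSSIP

This section presents our algorithm. Each client describes the data by a weighted list of candidates, with at most one candidate of each color. Gossip makes the lists close. Each exact decision discards half of the colors, and a continuous rule turns the rest into an ensemble.

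### 4.1 Setup

Fix $\varepsilon\in(0,1]$ and put $\gamma=\varepsilon/10$. The *profile* of $D$ is

$$u_D=\big(\mathrm{err}_D(h),f_{D,1}(h),\dots,f_{D,m}(h)\big)_{h\in H}.$$

It is linear in $D$, and $\|u_D-u_{D'}\|_\infty\le A\|D-D'\|_1$. Fix a finite ordered set $V$ of profiles such that every profile is within $\gamma$ of one of them.

A *$q$-colored vector* is a distribution on pairs (color, candidate) in $[q]\times V$ with at most one nonzero entry per color. Let $\Omega_j$ be the set of distributions on $V$ supported on at most $j$ points. For $\alpha\in\Omega_j$, write $u_\alpha=\sum_v\alpha_v v$.

### 4.2 Assumptions

**Assumption 1 (Public information)** *The clients know $\mathcal X$, the weights $\omega_l$, $K$ and $t$. Message size and local computation are unrestricted.*

**Assumption 2 (Few stragglers)** *We have $1\le t\le\varepsilon K/(20A)$.*

Both are assumed in every statement about protocols. If $D_Q$ is the mean of the $D_i$ over a set $Q$ of at least $K-t$ clients, then

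$$\|u_{D_Q}-u_{\hat D}\|_\infty\le 2At/K\le\gamma. \tag{1}$$

So each client can compute a good model after one round. The whole difficulty is to make these models agree.

### 4.3 Continuous building blocks

A sample of size $O(\gamma^{-2}\log|\mathcal G|)$ preserves the means of a family $\mathcal G$ of bounded tests, but a sample does not vary continuously with the distribution. The next theorem obtains continuity at a logarithmic price. Write $\|v\|_{\mathcal G}=\max_{g\in\mathcal G}|\langle g,v\rangle|$.

**Theorem 4.1 (Continuous sketch)** *Let $Z$ and $\mathcal G\subset[-1,1]^Z$ be finite sets with at least two elements each, and let $\gamma\in(0,1)$. There are $\ell=O(\gamma^{-2}\log|\mathcal G|\log^2|Z|)$ and continuous maps $E:\Delta(Z)\to\mathbb R^\ell$ and $F:\mathbb R^\ell\to\mathbb R^Z$ such that*

$$\|F(E(D))-D\|_{\mathcal G}\le\gamma\qquad\text{for all }D\in\Delta(Z).$$

**Proof:** We may assume $\mathcal G=-\mathcal G$. Fix $\sigma\in(0,1]$ and put $\Lambda=\ln|Z|/\sigma$.

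*Step 1: a Gibbs approximation.* Let $G=G(D)$ minimize

$$\mathrm{KL}(G\,\|\,\mathrm{uniform})+\Lambda\|G-D\|_{\mathcal G}$$

over $\Delta(Z)$. The objective is jointly continuous and strictly convex in $G$, so $G(D)$ is continuous. Comparison with $G=D$ gives $\|G-D\|_{\mathcal G}\le\sigma$. By the minimax theorem, $G$ also minimizes $\mathrm{KL}(\cdot\,\|\,\mathrm{uniform})+\Lambda\langle\bar g,\cdot\rangle$ for some $\bar g\in\operatorname{conv}\mathcal G$. Hence $G\propto e^{-\Lambda\bar g}$.

*Step 2: a coarse net.* Draw $s=\lceil3600\Lambda^2\rceil$ independent elements $g_i\in\mathcal G$ with mean $\bar g$, and put $W=\Lambda(\bar g-\frac1s\sum_i g_i)$. Hoeffding's lemma gives $\mathbb E e^{W(z)}\le e^{\Lambda^2/(2s)}$, and Jensen's inequality gives $\mathbb E e^{W(z)/2}\ge1$. With operations taken coordinatewise,

$$\mathbb E\big\|\sqrt G\,e^{W/2}-\sqrt G\big\|_2^2\le e^{\Lambda^2/(2s)}-1\le 1/3600 .$$

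Normalizing a vector at most doubles its distance to a given unit vector. So for some draw, $G'\propto\exp(-\frac\Lambda s\sum_i g_i)$ satisfies $\|\sqrt{G'}-\sqrt G\|_2\le1/30$. The set $\mathcal N$ of all possible vectors $\sqrt{G'}$ does not depend on $D$ and has at most $|\mathcal G|^s$ elements.

*Step 3: encoding to constant accuracy, as in [17].* Apply Johnson–Lindenstrauss to $\mathcal N$, in dimension $O(s\log|\mathcal G|)$. By Kirszbraun's theorem, extend this map to a $1$-Lipschitz map $E'$, and its inverse to a $2$-Lipschitz map $F'$. Then $y=F'(E'(\sqrt G))$ satisfies $\|y-\sqrt G\|_2\le 2/30+1/30$. Therefore

$$\|y^2-G\|_1\le\|y-\sqrt G\|_2\,\|y+\sqrt G\|_2\le 0.1\times2.1\le 1/4 .$$

We have written $D=y^2+(G-y^2)+(D-G)$, with all three terms continuous in $D$. The first is decoded from the sketch, the second has $\ell_1$ norm at most $1/4$, and the third has $\mathcal G$-norm at most $\sigma$.

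*Step 4: signed vectors.* Let $B$ be the unit $\ell_1$ ball of $\mathbb R^Z$. Lift $v\in B$ to the distribution $(v_+,v_-,1-\|v\|_1)$ on $2|Z|+1$ points, and lift each test $g$ to $(g,-g,0)$. Apply Steps 1 to 3 there, and return to $\mathbb R^Z$ by subtracting the second block from the first. This last map preserves the pairings with tests and does not increase $\ell_1$ norms. We obtain continuous maps $E_\sigma$, $F_\sigma$ and $T_\sigma:B\to B$ with

$$\big\|v-F_\sigma(E_\sigma(v))-\tfrac14T_\sigma(v)\big\|_{\mathcal G}\le\sigma ,$$

where $E_\sigma$ has $O(\sigma^{-2}\log|\mathcal G|\log^2|Z|)$ coordinates.

*Step 5: recursion.* Let $J$ be the least integer with $4^{-J}\le\gamma/2$. For $0\le j<J$, put $\sigma_j=2^j\gamma/4\le1$. Let $v_0=D$ and $v_{j+1}=T_{\sigma_j}(v_j)$. Define

$$E(D)=\big(E_{\sigma_j}(v_j)\big)_{j<J},\qquad F\big((y_j)_{j<J}\big)=\sum_{j<J}4^{-j}F_{\sigma_j}(y_j).$$

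The error is at most $4^{-J}+\sum_j4^{-j}\sigma_j\le\gamma$. The bounds on the dimensions decrease geometrically, so their sum has the claimed order. ∎

**Lemma 4.2 (Coloring)** *There are $q_\varepsilon=O(A^2d\,\varepsilon^{-2}\log^3|\mathcal Z|)$ and a continuous map $\Psi$ from $\Delta(\mathcal Z)$ to the $q_\varepsilon$-colored vectors such that every candidate of positive weight in $\Psi(D)$ is within $2\gamma$ of $u_D$.*

**Lemma 4.3 (Continuous sparse selection)** *For each $j\ge1$, there is a continuous map $\Pi_j$ from $\Omega_j$ to the $(m+j)$-ensembles such that $\Pi_j(\alpha)$ is $\varepsilon$-good for every $D$ with $\|u_\alpha-u_D\|_\infty\le3\gamma$.*

Solving each candidate separately and mixing the solutions would take $(m+1)j$ classifiers. Lemma 4.3 shows that the two costs only add. Both lemmas are proved in the appendix.

### 4.4 Algorithm

**Algorithm 1** Colored gossip, as run by client $i$

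**Input:** a number $T\ge1$ of averaging rounds. Put $q=\min\{t+1,q_\varepsilon\}$ and $j=\lceil q/2^C\rceil$.

1. **Gossip.**
   - *If $q<t+1$:* start from $D_i$, and for $T$ rounds replace the current distribution by the mean of those heard. Let $\psi_i$ be the image of the result under $\Psi$.
   - *If $q=t+1$:* in every round, forward all known datasets. After three rounds, let $w_i\in\{0,1\}^K$ indicate the datasets known. For $T$ more rounds, replace $w_i$ by the mean of the vectors heard. Let $\psi_i$ be the law of $(K-|Q|+1,\,v(Q))$. Here $Q=\{i':w_i(i')>U\}$ with $U$ uniform on $(0,1)$, and $v(Q)$ is the first point of $V$ within $\gamma$ of $u_{D_Q}$.
2. **Dichotomy.** Start with $I=[q]$ and repeat $C$ times. Split $I$ by a fixed rule into two parts of size at most $\lceil|I|/2\rceil$. Propose a part that carries at least half of the $\psi_i$-weight of $I$. An exact decision selects a part proposed by some client, and this part becomes $I$.
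3. **Selection.** Let $\alpha_i$ be the law of the candidate under $\psi_i$, given that its color lies in $I$.

**Output:** $\Pi_j(\alpha_i)$.

The algorithm is deterministic, since $U$ only serves to define weights. Its exact decisions are ordinary calls to binary consensus.

## 5 THEORETICAL ANALYSIS

We first prove the guarantee of Algorithm 1. We then prove lower bounds, which allow arbitrary exact decisions.

### 5.1 Analysis of the algorithm

**Theorem 5.1 (Fairness, accuracy and agreement)** *For every $\eta>0$, there is a value of $T$, independent of $K$, $t$ and the data, for which the outputs of Algorithm 1 are $\varepsilon$-good for $\hat D$ and pairwise within $\eta$. Consequently*

$$k^*\le m+\left\lceil\frac{\min\{t+1,\;q_\varepsilon\}}{2^C}\right\rceil .$$

**Proof:** The uniform distributions on two sets of at least $K-t$ clients are within total variation $2t/K\le1/2$. So each averaging round at least halves the diameter of the clients' vectors, in any norm.

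We claim that each $\psi_i$ is $q$-colored, that its candidates are within $3\gamma$ of $u_{\hat D}$, and that $\delta=\max_{i,i'}\|\psi_i-\psi_{i'}\|_1$ tends to $0$ uniformly as $T\to\infty$.

Suppose $q<t+1$. By (1) and convexity, all iterates after the first round have profiles within $\gamma$ of $u_{\hat D}$. The claim follows from Lemma 4.2 and the uniform continuity of $\Psi$.

Suppose $q=t+1$. We use the common-core argument of [23]. By counting, some client $i_0$ is heard by at least $K-t$ clients in round 2. In round 3, everyone hears one of these clients, because $K>2t$. Everyone therefore learns the datasets that $i_0$ knew after round 1, and there are at least $K-t$ of them. The corresponding coordinates of all the $w_i$ remain equal to $1$.

Moreover, $w_i(i')>0$ implies that client $i$ knows $D_{i'}$. The sets $Q$ are nested as $U$ varies and have at least $K-t$ elements. So $\psi_i$ is computable by client $i$ and is $(t+1)$-colored. By (1), its candidates are within $2\gamma$ of $u_{\hat D}$. Using the same $U$ for two clients gives

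$$\delta\le2\max_{i,i'}\|w_i-w_{i'}\|_1\le2t\,2^{-T}\le2q_\varepsilon2^{-T}.$$

This proves the claim.

Now take $T$ large enough that $\delta\le4^{-C}$. After $c$ decisions, every client has weight at least $4^{-c}$ on $I$. Indeed, if this holds for some $c<C$, the next part selected has weight at least $4^{-c}/2$ for its proposer, hence at least $4^{-c}/2-\delta\ge4^{-c-1}$ for everyone.

At the end $|I|\le j$. So $\alpha_i\in\Omega_j$ is well defined, $\|u_{\alpha_i}-u_{\hat D}\|_\infty\le3\gamma$, and $\|\alpha_i-\alpha_{i'}\|_1\le2\cdot4^C\delta$. Lemma 4.3 and the uniform continuity of $\Pi_1,\dots,\Pi_{q_\varepsilon}$ finish the proof. ∎

### 5.2 A lower bound for every model family

A protocol may use discontinuous operations. The next lemma shows that stragglers nevertheless force it to behave like a continuous function with $2^C$ branches.

Let $r\le t$, and let $\Sigma\subset[0,1]^N$ be the set of points with at most $r$ coordinates in $(0,1)$. Fix a dataset for each bit vector in $\{0,1\}^N$, and put $c_i=(2i-1)/(2K)$. The *input at $x$* gives client $i$ the dataset indexed by $(\mathbb I_{x_a>c_i})_{a\le N}$.

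Fix also, for each input, a set of *acceptable* outputs in $\mathbb R^P$. An execution *succeeds* if some $K-t$ clients have outputs that are acceptable and pairwise within $\eta$.

**Lemma 5.2 (Continuous branches)** *For each $R\ge1$, there is a list of at most $(2K)^{3NR}$ executions, each given by the input at a point of $\Sigma$ and a choice of stragglers, with the following property. Suppose a deterministic $R$-round protocol with $C$ exact decisions succeeds on all of them. Then there are closed sets $\Sigma_\beta$ covering $\Sigma$ and continuous maps $g_\beta:\Sigma\to\mathbb R^P$, indexed by $\beta\in\{0,1\}^C$, such that:*

*for every $x\in\Sigma_\beta$, there are points $x'\in\Sigma$ arbitrarily close to $x$ for which $g_\beta(x)$ is within $\eta$ of an output acceptable for the input at $x'$.*

**Lemma 5.3 (A rich feature set)** *There is an absolute constant $c>0$ such that the following holds for $\varepsilon\le c$ and $d\ge c^{-1}\log(1/\varepsilon)$. There are pairwise non-parallel unit vectors $z_1,\dots,z_N\in\mathbb R^{d-1}$, with*

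$$N\ge\frac{c\,d}{\varepsilon^2\log^{3/2}(1/\varepsilon)},\qquad 2N+2\le\frac d{\varepsilon^2},$$

*such that for every $\mu\in\mathbb R^N$, some $\vartheta$ orthogonal to none of them satisfies $\sum_a\mu_a\operatorname{sign}\langle\vartheta,z_a\rangle\ge40000\,\varepsilon\|\mu\|_1$.*

Both lemmas are proved in the appendix. We take $c\le1/400$. Let $z_0\in\mathbb R^d$ be a unit vector orthogonal to $\mathbb R^{d-1}$, and put $\mathcal X_0=\{\pm z_0,\pm z_1,\dots,\pm z_N\}$. We consider demographic parity between two equal groups, so $m=1$ and $A=2$.

A *model family with $P$ parameters* is a compact set $\Theta\subset\mathbb R^P$ with a continuous map $\theta\mapsto p_\theta\in[0,1]^{\mathcal X}$. Neural networks with bounded weights, continuous activations and a sigmoid output are examples.

Call $D$ *easy* if some exactly fair $2$-ensemble has error at most $0.01$. Call $p$ *useful for $D$* if $\mathrm{err}_D(p)\le0.49$ and $|f_D(p)|\le\varepsilon$.

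**Theorem 5.4 (Parameter lower bound)** *Let $\varepsilon,d,N$ be as in Lemma 5.3, and fix a model family with $P$ parameters on $\mathcal X_0$. Suppose that, for every $\eta>0$, some deterministic protocol with $C$ exact decisions has the following guarantee: whenever $\hat D$ is easy, the clients output parameters that are pairwise within $\eta$ and whose models are useful. Then*

$$2^C(P+1)>\min\{t,\lfloor N/2\rfloor\}.$$

**Proof:** *The data.* Fix a rational $b\in[200\varepsilon,400\varepsilon]$. For $\mu\in[-1,1]^N$, define $D_\mu$ as follows.

- The points $\pm z_0$ have mass $0.49$ each and labels $\pm1$.
- The other points share the mass $0.02$ equally and have uniformly random labels.
- Given $X$, the attribute is independent of $Y$, with $\mathbb E[2S-1\mid X=\pm z_0]=\pm b$ and $\mathbb E[2S-1\mid X=\pm z_a]=\pm\mu_a$.

The groups have equal size, and $D_\mu$ is affine in $\mu$. Put $\partial_a p=p(z_a)-p(-z_a)$. Then $\mathrm{err}(p)=\frac12-0.49\,\partial_0p$, and

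$$f_{D_\mu}(p)=b\,(1-2\,\mathrm{err}(p))+\Gamma_\mu(p),\qquad\text{where }\ \Gamma_\mu(p)=\frac1{50N}\sum_{a=1}^N\mu_a\,\partial_a p .$$

An error of at most $0.49$ makes the first term at least $4\varepsilon$. Hence

$$p\text{ useful for }D_\mu\ \Longrightarrow\ \Gamma_\mu(p)\le-3\varepsilon. \tag{2}$$

If $\|\mu\|_1\ge N/2$, then $D_\mu$ is easy. To see this, take $\vartheta$ from Lemma 5.3 and let $h_\pm(x)=\mathbb I_{\langle z_0\pm\vartheta,x\rangle>0}$. Both classifiers have error $0.01$, and $\pm\Gamma_\mu(h_\pm)\ge400\varepsilon\ge b$. So $f(h_-)\le0\le f(h_+)$, and a mixture of the two is exactly fair.

*A sphere of inputs.* Let $r=\min\{t,\lfloor N/2\rfloor\}$, and view $\mathbb S^r$ as the unit sphere of the real polynomials of degree at most $r$. Each $\zeta\in\mathbb S^r$ vanishes at no more than $r$ of the points $1,\dots,N$. By compactness, there is $\kappa>0$ such that, for every $\zeta$, at most $r$ of the values $|\zeta(a)|$ are below $\kappa$. Define

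$$x_a(\zeta)=\tfrac12+\tfrac12\max\{-1,\min\{1,\zeta(a)/\kappa\}\}.$$

This is a continuous map $\mathbb S^r\to\Sigma$ with $x(-\zeta)=\mathbf 1-x(\zeta)$.

Assign the dataset $D_{2y-\mathbf 1}$ to the bit vector $y$. These finitely many distributions are rational, so they are datasets of a common size. The input at $x'\in\Sigma$ has $\hat D=D_{\mu'}$ with $\|\mu'-(2x'-\mathbf 1)\|_\infty\le1/K$. At least $N-r\ge N/2$ coordinates of $\mu'$ equal $\pm1$, so this input is easy.

*The contradiction.* Choose $\eta$ so that parameters in $\Theta$ within $2\eta$ have models within $\varepsilon$. Apply Lemma 5.2, where the acceptable outputs are the parameters of useful models. Suppose $2^C(P+1)\le r$. By Borsuk–Ulam, the map

$$\zeta\mapsto\Big(g_\beta(x(\zeta)),\ \operatorname{dist}(x(\zeta),\Sigma_\beta)\Big)_{\beta:\ \Sigma_\beta\ne\emptyset}$$

takes the same value at some $\zeta$ and $-\zeta$. Put $x=x(\zeta)$ and $\mu=2x-\mathbf 1$, and choose $\beta$ with $x\in\Sigma_\beta$. The distance coordinate shows that $\mathbf 1-x\in\Sigma_\beta$. We also have $g_\beta(x)=g_\beta(\mathbf 1-x)$.

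Lemma 5.2 now gives parameters $\theta',\theta''$ within $2\eta$ of each other. Their models are useful for $D_{\mu'}$ and $D_{\mu''}$ respectively, where $\|\mu'-\mu\|_\infty$ and $\|\mu''+\mu\|_\infty$ are at most $2/K\le\varepsilon$. By (2),

$$\Gamma_\mu(p_{\theta'})\le-2\varepsilon\qquad\text{and}\qquad\Gamma_\mu(p_{\theta''})\ge2\varepsilon.$$

This is impossible, since the two models are within $\varepsilon$ and $\Gamma_\mu$ is $1$-Lipschitz. ∎

When $C=0$ and $t\ge N/2$, the family needs about a quarter as many parameters as a full table of predictions on $\mathcal X_0$.

**Corollary 5.5 (Size of the common model)** *Consider demographic parity between two equal groups, with $\varepsilon\le c$ and $d\ge c^{-1}\log(1/\varepsilon)$. Fix $a\ge2$. Up to factors polylogarithmic in $d/\varepsilon$, the largest value of $k^*$ over feature sets of at most $(d/\varepsilon)^a$ points is*

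$$\tilde\Theta\left(1+\frac{\min\{t,\ d/\varepsilon^2\}}{2^C}\right).$$

**Proof:** The upper bound is Theorem 5.1. For the lower bound, the $k$-ensembles on $\mathcal X_0$ form a finite union of simplices of dimension at most $k-1$. Their differences lie in finitely many linear subspaces of dimension at most $2k-1$. A generic linear map to $\mathbb R^{2k-1}$ is injective on each of these subspaces, so it is a homeomorphism from the $k$-ensembles onto their image. They therefore form a model family with $2k-1$ parameters. On easy inputs, $\varepsilon$-good models are useful. Theorem 5.4 gives

$$2^{C+1}k^*>\min\{t,\lfloor N/2\rfloor\}. \tag{3}$$

This proves the lower bound. ∎

The same quantity governs centralized learners that depend continuously on their data.

**Corollary 5.6 (Continuous learners)** *In the setting of Theorem 5.4, a continuous map $\Delta(\mathcal Z)\to\Theta$ that returns a useful model on every easy distribution has $P>\lfloor N/2\rfloor$. Conversely, on every finite feature set, some continuous map sends each $D$ to an $\varepsilon$-good $(m+q_\varepsilon)$-ensemble.*

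**Proof:** Take $r=\lfloor N/2\rfloor$ in the construction above. If $P\le r$, Borsuk–Ulam gives two easy distributions $D_\mu$ and $D_{-\mu}$ with the same output, contradicting (2). For the converse, apply $\Pi_{q_\varepsilon}$ to the law of the candidate under $\Psi(D)$. ∎

The lower bound covers every relaxation that minimizes a jointly continuous, strictly convex objective over a fixed compact convex set $\Theta$. With at most $\lfloor N/2\rfloor$ parameters, no such surrogate avoids the kind of failure observed in [2].

### 5.3 The exact size at small tolerance

**Theorem 5.7 (Exact trade-off)** *Let $L=m+t+1$, $\mathcal X=\{0,\dots,L\}\subset\mathbb R$ and $\varepsilon\le1/(100L^3)$. For demographic parity among $m+1$ equal groups,*

$$k^*=m+\left\lceil\frac{t+1}{2^C}\right\rceil .$$

**Proof:** The upper bound is Theorem 5.1. For the lower bound, write $J_x=p(x)-p(x-1)$ for the jumps of a model, and put $J'_v=J_{m+1+v}$ for $v=0,\dots,t$. A $k$-ensemble on the line has at most $k$ nonzero jumps, and $\sum_x|J_x|\le1$.

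*The data.* For each $v$, define a dataset $D^v$ as follows. Let $\varphi_0=0$, and define $\varphi_1,\dots,\varphi_m\in\mathbb R^{\mathcal X}$ by

$$\langle\varphi_l,p\rangle=J_1-J_{l+1}\quad(1\le l<m),\qquad\langle\varphi_m,p\rangle=J_1-J'_v .$$

These vectors have entries in $[-2,2]$ that sum to zero. Let $\bar\varphi$ be the mean of $\varphi_0,\dots,\varphi_m$, and put $\kappa=1/(4L+4)$. Take $S$ uniform and

$$\mathbb P(X=x\mid S=l)=\frac1{L+1}+\kappa\big(\varphi_l(x)-\bar\varphi(x)\big).$$

The label is $-1$ at $x=0$, is $1$ at $x=1$, and is uniformly random elsewhere. Then $X$ is uniform and $\mathrm{err}(p)=\frac12-J_1/(L+1)$. If a fraction $w_v$ of the clients holds $D^v$, then

$$f_l=\kappa(J_1-J_{l+1})\quad(l<m),\qquad f_m=\kappa\Big(J_1-\sum_vw_vJ'_v\Big).$$

*Good ensembles.* Put $w=\max_vw_v\ge1/(t+1)$ and $z=1/(m+1/w)\ge1/L$. Give weight $z$ to each of the increasing thresholds at $1,\dots,m$. Give weight $z/w$ to the one at $m+1+v$, for a most frequent $v$. This ensemble is exactly fair and has $J_1=z$.

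Let $\delta=\varepsilon/\kappa$, which is at most $1/(16L^2)$ because $L\ge3$. Every $\varepsilon$-good $k$-ensemble has $J_1\ge z-\delta$, and hence

$$J_1,\dots,J_m\ge z-2\delta>0,\qquad\sum_vw_vJ'_v\ge z-2\delta .$$

Three facts follow.

(i) At most $k-m$ of the $J'_v$ are nonzero.

(ii) Some $J'_v$ is at least $z-2\delta\ge3/(4L)$.

(iii) If $w_v\le w/2$, then $|J'_v|\le1/(4L)$.

For (iii), note that $z-2\delta\le w\big(1-m(z-2\delta)\big)-\frac w2|J'_v|$. This rearranges to $|J'_v|\le4\delta(m+1/w)\le4\delta L$.

*The topological step.* Apply Lemma 5.2 with $N=r=t$ and $\eta=1/(10L)$. The acceptable outputs are the $\varepsilon$-good $k$-ensembles, and a bit vector with $v$ zeros receives $D^v$. Consider the simplex $0=x_0\le x_1\le\dots\le x_t\le x_{t+1}=1$, whose barycentric coordinates are $x_{v+1}-x_v$. In it, define the closed sets

$$F_{\beta,v}=\{x\in\Sigma_\beta:\ J'_v(g_\beta(x))\ge1/(2L)\},\qquad F_v=\bigcup_\beta F_{\beta,v}.$$

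For $x\in\Sigma_\beta$, the jumps of $g_\beta(x)$ are within $1/(5L)$ of those of an ensemble that is good for an arbitrarily close input. By (ii), the sets $F_v$ cover the simplex.

If $x_v=x_{v+1}$, then at inputs close enough to $x$, at most one client holds $D^v$. So $w_v\le1/K\le w/2$, and (iii) gives $x\notin F_v$.

By KKM, some point lies in all $t+1$ sets $F_v$. By (i), for each $\beta$ this point lies in at most $k-m$ sets $F_{\beta,v}$. Hence $t+1\le2^C(k-m)$. ∎

In this setting, without exact decisions, each straggler costs exactly one classifier beyond the $m+1$ that suffice centrally.

### 5.4 Private coins

Now let each client toss finitely many private coins at the start and after each round. The adversary sees each toss and may overwrite it, touching at most $t$ clients in the whole run. Guarantees are required only for untouched clients. This is a weak form of malicious behavior, and it has no effect on Algorithm 1.

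**Proposition 5.8** *Against this adversary, Theorem 5.4 also holds for randomized protocols that meet its guarantee with probability at least $1/2$ and use $1\le R\le t/\big(20\sqrt{NK\ln(2K)}\big)$ rounds.*

**Proof:** Suppose $2^C(P+1)\le\min\{t,\lfloor N/2\rfloor\}$, and take $\eta$ as in the proof of Theorem 5.4. For every value of the coins, that proof shows that some execution in the list of Lemma 5.2 fails. So one fixed execution fails on a set of coins of probability at least $(2K)^{-3NR}$. Let $\nu$ be the law of the coins conditioned on this set.

The adversary plays that execution and handles the $K(R+1)\le2KR$ batches of tosses in chronological order. It couples each batch maximally with its conditional law under $\nu$ given the past, and overwrites the batch when the two differ. The resulting coins have law $\nu$. By Pinsker's inequality, Cauchy–Schwarz and the chain rule for relative entropy, the expected number of overwrites is at most

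$$\sqrt{2KR\cdot\tfrac12\cdot3NR\ln(2K)}<t/10 .$$

The adversary gives up if its budget runs out, which happens with probability below $1/10$. Otherwise no $K-t$ clients meet the guarantee together, so the untouched clients do not. ∎

### 5.5 Cost of agreement and data heterogeneity

In the setting of Corollary 5.5, Theorem 5.1 and (3) show that reaching the centralized size $k=2$ takes

$$C=\log_2\min\{t,\ d/\varepsilon^2\}\pm O\big(\log\log(d/\varepsilon)\big)$$

exact decisions in the worst case. A logarithmic number of agreed bits, as in the dichotomy of D-SearchFair, is therefore of the right order for a small and accurate model.

In both lower bounds, all clients have the same group proportions and the same fixed law of $(X,Y)$. Unconstrained learning on these instances needs no communication at all. The clients differ only in how the sensitive attribute depends on the features, so the obstruction comes from fairness alone. This complements Theorem 5.7 of [1], where group proportions fail to predict the speed of gossip.

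## 6 LIMITATIONS AND EXTENSIONS

### 6.1 Efficiency and topology

Algorithm 1 settles which model sizes are possible, but it is not a practical method. It exchanges empirical distributions, enumerates $H$, and uses maps whose existence we prove without constructing them efficiently. It also uses the complete graph. The lower bounds apply to any graph on which a client may miss $t$ of its neighbors per round, since a protocol can ignore non-neighbors.

### 6.2 Scope of the bounds

The lower bounds are worst-case statements and require agreement to arbitrary precision $\eta$. They do not cover a common random seed drawn independently of the data. They also do not cover clients that are given a common pair of accurate models with disparities of opposite signs, which they could simply mix.

We do not know whether the factor $\log^2|Z|$ in Theorem 4.1 can be reduced, or whether $q_\varepsilon$ can be made independent of the feature set.

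## 7 CONCLUSION

We have determined, up to logarithmic factors, how the size of a common fair model trades against stragglers and exact agreement, for deterministic protocols in the setting of Corollary 5.5. With gossip alone, the required size grows with the number of stragglers until it reaches about $d/\varepsilon^2$, and then stops. Each exact decision roughly halves it. The need for agreement noticed in [1] is thus part of the problem once the model must be small, fair and accurate.

## APPENDIX

### Proof of Lemma 4.2

Each coordinate of $u_D/A$ is the mean under $D$ of a function $\mathcal Z\to[-1,1]$. Apply Theorem 4.1 to these functions, of which there are at most $(m+1)|H|$, with accuracy $\gamma/(3A)$. This gives $E$ and $F$ with $\ell=O(A^2d\,\varepsilon^{-2}\log^3|\mathcal Z|)$.

The map $F$ is uniformly continuous on the compact image of $E$. So there is $\delta>0$ such that $\|E(D)-E(D')\|_\infty\le\delta$ implies $\|u_D-u_{D'}\|_\infty\le\gamma$.

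Put $q_\varepsilon=\ell+1$. For each color $c\in[\ell+1]$, take the grid of cubes of side $\delta$ in $\mathbb R^\ell$, shifted by $\frac{c\,\delta}{\ell+1}\mathbf 1$. Each coordinate of a point lies on a hyperplane of at most one grid. So every point lies in an open cube of some grid.

For each open cube that meets the image of $E$, choose a distribution mapped into it. Label the cube by a candidate within $\gamma$ of the profile of that distribution.

Given $D$ and $c$, suppose that $E(D)$ lies in an open cube of grid $c$ with label $v$. Give $(c,v)$ a weight equal to the distance from $E(D)$ to the boundary of that cube. All other pairs get weight zero. These weights are continuous in $D$ and have a positive sum. Normalizing them defines $\Psi$. ∎

### Proof of Lemma 4.3

Write $u_\alpha=(e_\alpha,f_{\alpha,1},\dots,f_{\alpha,m})$, with components in $\mathbb R^H$. For $\xi\in[0,\gamma]^H$ and $\rho\in(0,\gamma]$, to be chosen below, let $\pi(\alpha)$ minimize over $\Delta(H)$ the function

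$$\Phi_\alpha(\pi)=\langle e_\alpha+\xi,\pi\rangle+\frac2\gamma\sum_{l=1}^m\big(|\langle f_{\alpha,l},\pi\rangle|-3\gamma\big)_++\frac\rho2\|\pi\|_2^2 .$$

Set $\Pi_j(\alpha)=\sum_h\pi_h(\alpha)\,h$. Strict convexity and compactness make this map continuous.

*Quality.* Suppose $\|u_\alpha-u_D\|_\infty\le3\gamma$. An optimal exactly fair ensemble for $D$ pays no penalty, so $\min\Phi_\alpha\le\mathrm{OPT}_D+5\gamma\le2$. All terms of $\Phi_\alpha$ are nonnegative. Hence $\langle e_\alpha,\pi(\alpha)\rangle\le\mathrm{OPT}_D+5\gamma$ and $|\langle f_{\alpha,l},\pi(\alpha)\rangle|\le4\gamma$. Passing from $u_\alpha$ to $u_D$ adds at most $3\gamma$ to each bound, so the model is $\varepsilon$-good.

*Sparsity.* The optimality conditions give $\lambda\in[-2/\gamma,2/\gamma]^m$ and $\nu\in\mathbb R$ such that, for every $h$ in the support of $\pi(\alpha)$,

$$\xi_h+\rho\,\pi_h(\alpha)=\nu-e_\alpha(h)-\sum_l\lambda_lf_{\alpha,l}(h). \tag{4}$$

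In particular $|\nu|\le2+2mA/\gamma$.

For $H'\subset H$ with $|H'|=m+j+1$, let $M_{H'}\subset\mathbb R^{H'}$ be the set of vectors of right-hand sides of (4), as $\alpha$ ranges over $\Omega_j$ and $\lambda,\nu$ range over these bounded sets. It does not depend on $\xi$ or $\rho$. It is a finite union of polynomial images of polytopes of dimension at most $(j-1)+m+1<|H'|$. So it is compact and has measure zero.

Choose $\xi$ whose restriction to each $H'$ lies outside $M_{H'}$. Then choose $\rho$ smaller than all the corresponding sup-norm distances. Equation (4) cannot hold on all of any $H'$, so the support has at most $m+j$ elements. ∎

### Proof of Lemma 5.2

*Walls.* For $\tau=0,\dots,R$, put $\delta_\tau=(2K)^{-\tau-1}$. Let $W_i^\tau$ be the set of numbers in $(0,1)$ whose base-$2K$ expansion has at most $\tau+1$ digits, with last nonzero digit $2i-1$. Thus $W_i^0=\{c_i\}$. These sets consist of multiples of $\delta_\tau$, increase with $\tau$, and are disjoint for different clients.

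For $\tau\ge1$, a point of $W_i^\tau$ lies between any two consecutive multiples of $\delta_{\tau-1}$ in $[0,1]$. So each component of $[0,1]\setminus W_i^\tau$ contains at most one multiple of $\delta_{\tau-1}$.

If no coordinate of $x$ lies in $W_i^\tau$, let the box $B_i^\tau(x)$ be the product of the components that contain its coordinates. Call $x\in\Sigma$ *generic* if no coordinate lies in any $W_i^R$. Generic points are dense in $\Sigma$.

*Executions.* For generic $x$, use the input at $x$. In round $\tau$, let client $i$ hear client $i'$ exactly when no side of $B_i^\tau(x)$ contains a point of $W_{i'}^{\tau-1}$.

Client $i$ hears itself. Each side excludes at most one client, and a side containing $0$ or $1$ excludes none. Hence at most $r\le t$ clients are excluded, and the execution is legal. It depends only on the integers $\lfloor x_a/\delta_R\rfloor$, so the number of executions is at most $((2K)^{R+1}+1)^N\le(2K)^{3NR}$.

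The box $B_i^0(x)$ determines the dataset of client $i$. The box $B_i^\tau(x)$ determines whom $i$ hears in round $\tau$. If $i$ hears $i'$, then $B_i^\tau(x)\subset B_{i'}^{\tau-1}(x)$, so the first box determines the second. By induction, the state of $i$ after round $\tau$ depends only on $B_i^\tau(x)$ and the decisions announced so far.

The output of $i$ therefore has the form $o_i(B_i^R(x),\beta(x))$, where $\beta(x)\in\{0,1\}^C$ lists the decisions. Set $o_i=0$ on pairs that never occur.

*Branches.* Let $\Sigma_\beta$ be the closure of the set of generic $x$ with $\beta(x)=\beta$. These sets cover $\Sigma$. Put

$$\chi_i(x)=\min\Big\{1,\ \frac3{\delta_R}\min_a\operatorname{dist}(x_a,W_i^R)\Big\}.$$

The function $x\mapsto\chi_i(x)\,o_i(B_i^R(x),\beta)$, extended by zero where the box is undefined, is continuous. Let $g_\beta$ be the coordinatewise median of these $K$ functions.

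Each coordinate of $x$ in $(0,1)$ makes $\chi_i(x)<1$ for at most one client, and a coordinate in $\{0,1\}$ does so for none. So $\chi_i(x)=1$ for at least $K-t$ clients.

Let $x\in\Sigma_\beta$, and take any generic $x'$ with $\beta(x')=\beta$ and $\|x-x'\|_\infty<\delta_R/3$. The clients with $\chi_i(x)=1$ have the same box at $x$ and at $x'$. The execution at $x'$ succeeds, so at least $K-2t>K/2$ of the vectors defining $g_\beta(x)$ are acceptable for the input at $x'$ and pairwise within $\eta$. In each coordinate, the median lies in their range. Hence $g_\beta(x)$ is within $\eta$ of each of them. ∎

### Proof of Lemma 5.3

Below, $c_1,c_2,c_3$ are positive absolute constants. For $n\ge2$, there are unit vectors $z_1,\dots,z_n$ in dimension $d_0=O(\log n)$ with $|\langle z_a,z_{a'}\rangle|\le1/2$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

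For a standard Gaussian vector $\vartheta$ and $\mu\in\mathbb R^n$,

$$\mathbb E\Big(\sum_a\mu_a\operatorname{sign}\langle\vartheta,z_a\rangle\Big)^2=\frac2\pi\sum_{a,a'}\mu_a\mu_{a'}\arcsin\langle z_a,z_{a'}\rangle=\sum_{s\text{ odd}}b_s\sum_{a,a'}\mu_a\mu_{a'}\langle z_a,z_{a'}\rangle^s .$$

Here $b_s\ge c_1s^{-3/2}$ are the Taylor coefficients of $\frac2\pi\arcsin$.

Each matrix $(\langle z_a,z_{a'}\rangle^s)_{a,a'}$ is positive semidefinite. When $s\ge\log_2(2n)$, its diagonal entries are $1$ and the absolute off-diagonal entries of each row sum to at most $1/2$. Its least eigenvalue is then at least $1/2$. Summing over these $s$, the expectation is at least $c_2^2\|\mu\|_2^2/\sqrt{\log n}$.

Replacing $\vartheta$ by $-\vartheta$ if needed, we find $\vartheta$ orthogonal to no $z_a$ with

$$\sum_a\mu_a\operatorname{sign}\langle\vartheta,z_a\rangle\ge\frac{c_2\|\mu\|_1}{\sqrt n\,(\log n)^{1/4}} .$$

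Take $n=\lfloor c_3\,\varepsilon^{-2}\log^{-1/2}(1/\varepsilon)\rfloor$, with $c_3$ small enough that the right-hand side is at least $40000\,\varepsilon\|\mu\|_1$.

Place $\lfloor(d-1)/d_0\rfloor$ copies of this configuration in mutually orthogonal subspaces of $\mathbb R^{d-1}$. The components of $\vartheta$ in these subspaces can be chosen separately, so the inequalities add. For $c$ small enough, the total $N=n\lfloor(d-1)/d_0\rfloor$ satisfies both stated bounds. ∎
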